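# Optimal gradient growth in deep rectifier networks with additive Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field theory predicts that noise limits the depth to which a randomly initialised network can carry its input. We ask how far this limit moves when the weights may be chosen freely. Consider a network that reconstructs a fixed fraction of a $d$-dimensional Gaussian input after $L$ layers, with Gaussian noise of variance $\sigma^2$ added to every neuron and hidden activations of expected squared norm at most $P$. We show that, for all weights and Lipschitz activations, its mean square input gradient per coordinate is at least of order $1+\sigma^2dL/P$. We then construct ReLU networks that attain this order, with nearly optimal reconstruction loss, whenever $P$ exceeds a sufficiently large multiple of $\sigma^2d\ln L$. In this range the necessary growth of the gradient is therefore linear in depth, and no faster. The lower bound has versions for bounded labels, for Laplace noise and, with the variance of log-activations in place of $P$, for multiplicative Gaussian and Laplace noise. It fails for some discrete noise.

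## 1 Introduction

A deep network is useful only if signal can travel through it in both directions. Mean field theory turns this requirement into a rule for choosing the variance of random weights (Poole et al., 2016; Schoenholz et al., 2017). Pretorius et al. (2018) extended the theory to general noise. For ReLU networks they found no critical initialisation under additive noise. Under multiplicative noise they found one, but showed that input correlations still decay exponentially with depth. Later work considered the associated kernels (Pretorius et al., 2019) and the placement of dropout across layers (Fernandez Sarmiento, 2026).

These analyses concern independent random weights. They leave open whether a structured initialisation, another activation or training could remove the obstruction.

A second line of work studies memory in noisy systems. Bengio et al. (1994) observed that storing information robustly in an attractor makes gradients vanish there. Ganguli et al. (2008) and Burak and Fiete (2012) used Fisher information to limit the memory of recurrent networks. The closest result for arbitrary layers is that of Polyanskiy and Wu (2016). They showed that under an average power constraint, information in a chain of Gaussian channels decays only logarithmically with depth, in contrast to the exponential decay for linear relays (see also Lipsa and Martins, 2011). Their results place no constraint on gradients. We bring the two requirements together through two questions.

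*Can any choice of weights preserve the signal while keeping both variance and gradients bounded?* For noise of finite Fisher information and Gaussian inputs, it cannot. Each noisy layer makes an orthogonal contribution to the fluctuations of the output and its gradient, and we bound each contribution from below. The resulting inequality needs no bound on the weights and no large width approximation.

*If gradients must grow, must they grow exponentially?* One might expect so. The usual way to protect a signal is to push it repeatedly towards one of two stable states, which stretches the boundary between them at every layer. We show that this can be avoided. For additive Gaussian noise, we construct ReLU networks whose mean square input gradient matches the linear lower bound, up to depths exponential in the signal-to-noise ratio $P/(\sigma^2d)$. Linear networks lose the signal at depths proportional to that ratio. This construction is our main result.

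## 2 Noisy signal propagation with arbitrary weights

We consider the model
$$
x^0=X\sim\mathcal N(0,I_d),\qquad x^{l+1}=F_{l+1}(x^l\odot\epsilon^l)\quad(0\le l\le L),\qquad Y=x^{L+1},\tag{1}
$$
where $\odot$ is either addition or component-wise multiplication and $x^l\in\mathbb R^{D_l}$. The noise coordinates are i.i.d. and independent of $X$. The layers $F_l$ are arbitrary Lipschitz maps, and random weights are handled by conditioning on them. In a *ReLU network*, $F_l(u)=\phi(W^lu+b^l)$ for $l\le L$, with $\phi(u)=\max(u,0)$, and $F_{L+1}$ is affine.

Let $J=\partial Y/\partial X$, with the noise held fixed as in backpropagation. We write $|\cdot|$ for the Euclidean or Frobenius norm.

We call the noise *regular* if it has a density and finite variance, and there is a square-integrable score $s$ such that, for all Lipschitz $h$,
$$
\mathbb E[h(\epsilon)s(\epsilon)]=
\begin{cases}\mathbb E[h'(\epsilon)]&\text{(additive noise)},\\ \mathbb E[\epsilon h'(\epsilon)]&\text{(multiplicative noise)}.\end{cases}\tag{2}
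$$
Its Fisher information is $I=\mathbb E[s(\epsilon)^2]$. Integration by parts gives the examples in Table 1.

**Table 1:** Regular noise distributions.

| Type | Distribution | $s(\epsilon)$ | $I$ |
|---|---|---|---|
| Additive | $\mathcal N(0,\sigma^2)$ | $\epsilon/\sigma^2$ | $1/\sigma^2$ |
| Additive | $\mathrm{Lap}(0,\beta)$ | $\operatorname{sign}(\epsilon)/\beta$ | $1/\beta^2$ |
| Multiplicative | $\mathcal N(1,\sigma^2)$ | $\epsilon(\epsilon-1)/\sigma^2-1$ | $2+1/\sigma^2$ |
| Multiplicative | $\mathrm{Lap}(1,\beta)$ | $\epsilon\operatorname{sign}(\epsilon-1)/\beta-1$ | $1+1/\beta^2$ |

We measure the spread of a layer on the scale on which the noise acts:
$$
V_l=\sum_i\operatorname{Var}(x_i^l)\ \ \text{(additive)},\qquad
V_l=\sum_i\inf_{c>0}\mathbb E\Big[\ln^2\frac{|x_i^l|}{c}\,;\ x_i^l\ne0\Big]\ \ \text{(multiplicative)}.
$$
Here $\mathbb E[\,\cdot\,;A]$ is the expectation restricted to the event $A$. A ReLU neuron with a centred Gaussian pre-activation contributes $\pi^2/16$ to the second sum, whatever its variance. The quantity that accumulates with depth is
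$$
R=\sum_{l=0}^L\frac1{I\,V_l}.
$$

**Theorem 1.** *Suppose the noise in (1) is regular. Consider either*

*(a) reconstruction: $g(X)=X$, $Y\in\mathbb R^d$ and $K=1$; or*

*(b) a label: $g$ is scalar, $\mathbb Eg(X)=0$, $|g|\le1$, $Y\in\mathbb R$ and $K=1+\pi/2$.*

*If $\kappa=\mathbb E\langle g(X),Y\rangle$ is non-zero, then every $V_l$ is positive and*
$$
\kappa^2R\le K\Big(\mathbb E\big|Y-\mathbb E[Y\mid X]\big|^2+\mathbb E\big|J-\mathbb E[J\mid X]\big|^2\Big).\tag{3}
$$

The proofs for this section are in Section A of the supplementary material.

The constant in case (a) is optimal. For identity layers with additive Gaussian noise, the left side of (3) is $d\sigma^2\sum_{l=0}^L(1+l\sigma^2)^{-1}$ and the right side is $d\sigma^2(L+1)$. Their ratio tends to one as $\sigma\to0$.

**Corollary 2.** *Suppose the noise is regular and $\mathbb E|Y-X|^2\le(1-\rho)d$ for some $\rho\in(0,1]$. Then*
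$$
\frac1d\,\mathbb E|J|^2\ge\frac{\rho^3}{12}\,(1+dR).
$$
*If the noise is additive and all layers are affine, then also $\rho\le1/(dR)$.*

Bounded gradients and a fixed reconstruction quality thus require $\sum_l1/V_l$ to stay bounded. Under additive noise at constant width, a bounded variance is ruled out. So is a variance growing linearly in $l$, which is what the "He" initialisation produces. Under multiplicative noise with bounded spread per neuron, $\sum_l1/D_l$ must stay bounded. Hanin (2018) found that the same sum controls gradient fluctuations in noiseless random networks.

The mean field equations see additive noise only through its second moment. No bound for arbitrary weights can share this feature.

**Proposition 3.** *Let the noise be additive and uniform on $\{-1,1\}$, and let $d=1$. For every $L\ge2$ there is a ReLU network of width at most $23$ for which $\mathbb E[XY]$ is a positive constant independent of $L$, while $V_l$, $\mathbb EY^2$ and $|J|$ are bounded by an absolute constant.*

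## 3 Optimal gradient growth in noisy rectifier networks

We now fix additive $\mathcal N(0,\sigma^2)$ noise. The input itself is corrupted in (1), so no network has loss below $d\sigma^2/(1+\sigma^2)$.

**Theorem 4.** *There is an absolute constant $C$, and for each $\eta\in(0,1)$ a constant $C_\eta$, with the following property. Let $\sigma>0$, $d\ge1$, $L\ge16$ and $P\ge C_\eta\sigma^2d\ln L$. Then some ReLU network with $L$ hidden layers, each of width at most $C_\eta d\ln L$, satisfies*
$$
\max_{1\le l\le L}\mathbb E|x^l|^2\le P,\qquad
\frac1d\,\mathbb E|Y-X|^2\le\frac{\sigma^2}{1+\sigma^2}+\eta,\qquad
\frac1d\,\mathbb E|J|^2\le C\Big(1+\frac{\sigma^2dL}{P}\Big).
$$

The bound $\mathbb E|x^l|^2\le P$ gives $R\ge\sigma^2L/P$. Corollary 2 and Theorem 4 therefore determine the optimum.

**Corollary 5.** *Fix $0<\rho<1/(1+\sigma^2)$ and put $\eta=1/(1+\sigma^2)-\rho$. Let $L\ge16$ and $P\ge C_\eta\sigma^2d\ln L$. Among networks with $\mathbb E|x^l|^2\le P$ for $1\le l\le L$ and loss at most $(1-\rho)d$,*
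$$
\frac{\rho^3}{12}\Big(1+\frac{\sigma^2dL}{P}\Big)\le\inf\frac{\mathbb E|J|^2}{d}\le C\Big(1+\frac{\sigma^2dL}{P}\Big).
$$
*This holds both for ReLU networks and for arbitrary Lipschitz layers.*

The proof of Theorem 4 is in Section B. To see the idea, suppose we only wish to store the sign of one input. Doubling and clipping at every layer protects the sign. However, it squeezes the transition into a window of width about $2^{-L}$ with slope about $2^L$, so the mean square gradient is of order $2^L$.

We instead stop sharpening when the window has width $\alpha$. Inputs outside the window are stored as a sign, at small amplitude. Inputs inside it raise an alarm that moves them to an analogue variable with range of order $\sigma\sqrt L$, large enough to survive $L$ layers of noise. This costs power $\alpha\sigma^2L$ and gives mean square gradient $1/\alpha$. Their product is the one in the lower bound. Spending an average power budget on rare large values is an idea we take from Polyanskiy and Wu (2016).

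The difficulty is to join the two regimes. Any state that is both unstable and long-lived can make the gradient's second moment exponential, even if that state is rarely reached. Two features prevent this. The alarm resolves an undecided sign within a bounded number of layers. The analogue variable is drawn towards its endpoints by a drift $\lambda$ obeying the Riccati inequality $4\lambda'\le\lambda^2+1/L$, which makes the stretching caused by the drift no stronger than the absorption it produces.

## 4 Discussion

Under regular noise, the absence of a critical point is more than a property of random weights. No network with bounded spread $V_l$ reconstructs a fixed fraction of a Gaussian input at arbitrary depth with bounded mean square gradients. The unavoidable cost is nevertheless mild. For additive Gaussian noise, in the range of Theorem 4, it is linear in depth.

The results have several limitations.

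- They concern Gaussian inputs and the mean square gradient with respect to the input. We make no claim about the dynamics of training.
- Theorem 1 requires noise on every coordinate, and does not cover dropout or Poisson noise.
- The construction is for additive Gaussian noise. Its weights are designed by hand, and some grow with $L$. It controls the mean square of the activations, not their peak values or the pre-activations.
- Theorem 4 requires $P\gtrsim\sigma^2d\ln L$.

For fixed $d$, the last restriction has the right order. Polyanskiy and Wu (2016, Theorem 1) bound the total variation distance between the law of $(X,Y)$ and the product of its marginals by $O(P/(\sigma^2\ln L))$. For large $d$ with $P/d$ fixed, our lower bound still holds, but we do not know whether it is attained.

# Supplementary Material

## A Signal propagation with arbitrary weights

### A.1 The contribution of one layer

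Let $\mathcal H$ be the Gaussian Sobolev space of functions of $X$, with norm $\|v\|^2=\mathbb E_X(|v|^2+|\nabla v|^2)$. For fixed noise, $Y$ is a Lipschitz function of $X$. Since the noise has finite variance, $Y$ is a square-integrable random element of $\mathcal H$.

Let $f_l(x)$ be the expected output when layer $l$ is set to $x$. This function is Lipschitz. The functions $M_l=f_l(x^l)$ form an $\mathcal H$-valued martingale as the noise is revealed, from $M_0=\mathbb E[Y\mid X]$ to $M_{L+1}=Y$. Hence
$$
\sum_{l=0}^L\mathbb E\|M_{l+1}-M_l\|^2=\mathbb E\|Y-M_0\|^2,\tag{4}
$$
and the right side is the bracket in (3).

Fix $l$. With $G=f_{l+1}\circ F_{l+1}$ we have $f_l(x)=\mathbb E\,G(x\odot\epsilon)$. Define the Lipschitz functions
$$
a_i(x)=\mathbb E[G(x\odot\epsilon)s(\epsilon_i)].
$$
Taking $h=1$ in (2) gives $\mathbb Es=0$. Applying (2) in coordinate $i$ gives:

- for additive noise, $a_i=\partial_if_l$;
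- for multiplicative noise, $a_i=x_i\partial_if_l$ where $x_i\ne0$, and $a_i=0$ where $x_i=0$.

Put $A_i=a_i(x^l)$. Then $A_i=\mathbb E_{\epsilon^l}[(M_{l+1}-M_l)s(\epsilon^l_i)]$. The variables $s(\epsilon_i^l)/\sqrt I$ are orthonormal, so Bessel's inequality yields
$$
\sum_i\mathbb E\|A_i\|^2\le I\,\mathbb E\|M_{l+1}-M_l\|^2.\tag{5}
$$
This is the classical score bound on a variance (Cacoullos, 1982), applied in $\mathcal H$.

We also have, almost everywhere,
$$
\nabla M_l=\sum_i\partial_if_l(x^l)\otimes\nabla x_i^l.\tag{6}
$$
For additive noise this is the chain rule, since $f_l$ is $C^1$. For multiplicative noise the sum runs over the non-zero coordinates, in which $f_l$ is $C^1$. The remaining coordinates contribute nothing, because $f_l$ is Lipschitz and $\nabla x_i^l=0$ almost everywhere on $\{x_i^l=0\}$.

### A.2 Integration by parts in the input

In both cases of Theorem 1 there is a bounded matrix field $Q(X)$ with
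$$
\mathbb E_X\langle g,v\rangle=\mathbb E_X\langle Q,\nabla v\rangle\qquad(v\in\mathcal H),\tag{7}
$$
such that $\mathcal Tv=\langle g,v\rangle-\langle Q,\nabla v\rangle$ satisfies
$$
\mathbb E_X(\mathcal Tv)^2\le K\|v\|^2.\tag{8}
$$

In case (a), take $Q=I_d$. Then (7) is Stein's identity. Inequality (8) follows from the identity $\mathbb E(\langle X,v\rangle-\operatorname{div}v)^2=\mathbb E|v|^2+\mathbb E\operatorname{tr}((\nabla v)^2)$ (Nualart, 2006, Proposition 1.3.1).

In case (b), take $Q=\int_0^\infty\nabla P_\tau g\,d\tau$, where $P_\tau$ is the Ornstein–Uhlenbeck semigroup. Integrating the derivative of $\mathbb E[vP_\tau g]$ gives (7). Mehler's formula gives $|\nabla P_\tau g|\le\sqrt{2/\pi}\,e^{-\tau}(1-e^{-2\tau})^{-1/2}$. Thus $|Q|\le\sqrt{\pi/2}$, and (8) follows by Cauchy–Schwarz.

For Lipschitz $v$ and scalar Lipschitz $\psi$, applying (7) to $\psi v$ gives
$$
\mathbb E_X\langle Q,v\otimes\nabla\psi\rangle=\mathbb E_X[\psi\,\mathcal Tv].\tag{9}
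$$

### A.3 Proof of Theorem 1

For every $l$ we have $\kappa=\mathbb E\langle g,M_l\rangle=\mathbb E\langle Q,\nabla M_l\rangle$.

For additive noise, put $\psi_i=x_i^l-\mathbb Ex_i^l$. By (6) and (9), $\kappa=\sum_i\mathbb E[\psi_i\mathcal TA_i]$. Cauchy–Schwarz, (8) and (5) then give
$$
\kappa^2\le V_l\,K\,I\,\mathbb E\|M_{l+1}-M_l\|^2.\tag{10}
$$

For multiplicative noise, we may assume $V_l<\infty$. Choose $c_i>0$, and for $0<\tau<\min_ic_i$ put $\psi_i=\ln(\max(|x_i^l|,\tau)/c_i)$. Almost everywhere,
$$
A_i\otimes\nabla\psi_i=\mathbf 1\{|x_i^l|>\tau\}\,\partial_if_l(x^l)\otimes\nabla x_i^l.
$$
By (6), (9) and dominated convergence, $\sum_i\mathbb E[\psi_i\mathcal TA_i]\to\kappa$ as $\tau\to0$.

On $\{x_i^l=0\}$ the Lipschitz function $A_i$ vanishes, so $\mathcal TA_i=0$ almost everywhere there. Elsewhere, $|\psi_i|\le|\ln(|x_i^l|/c_i)|$. Applying Cauchy–Schwarz and optimising over the $c_i$ gives (10) again.

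Finally, divide (10) by $IV_l$, sum over $l$ and use (4). ∎

### A.4 Proof of Corollary 2

The loss bound reads $2\kappa\ge\rho d+\mathbb E|Y|^2$. Hence $\kappa\ge\rho d/2$ and $\kappa^2\ge\rho d\,\mathbb E|Y|^2$. Theorem 1 gives
$$
\mathbb E|J|^2\ge\kappa^2R-\mathbb E|Y|^2\ge\frac{\kappa^2}{d}\Big(dR-\frac1\rho\Big).
$$
Since $\kappa=\mathbb E\operatorname{tr}J$, we also have $\mathbb E|J|^2\ge\kappa^2/d$. The first claim follows from
$$
\max\Big(1,\,dR-\frac1\rho\Big)\ge\frac{1+dR}{2+1/\rho}\ge\frac\rho3(1+dR).
$$
For affine layers and additive noise, $J$ is constant. Then (3) gives $\kappa^2R\le\mathbb E|Y|^2\le\kappa^2/(\rho d)$. ∎

### A.5 Proof of Proposition 3

Write $\operatorname{clip}_a(u)=\phi(u+a)-\phi(u-a)-a$, and let $z=\operatorname{clip}_1(X+\epsilon^0)/8$. We maintain an affine function of each noisy layer that equals $h=z+N$, with $N\in\{1,\dots,12\}$ depending only on the hidden-layer noise.

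The first layer has the neurons $\phi((X+\epsilon^0\pm1)/8)$. The difference of their noisy values, plus $3-1/8$, has the required form.

Each middle layer has the neurons $\phi(h)$, $\phi(12(h-6.25))$ and $\phi(12(h-6.75))$. Combining their noisy values with signs $+,-,+$ and adding $3$ gives
$$
z+\big(N-6\cdot\mathbf 1\{N\ge7\}\big)+\big(3\pm1\pm1\pm1\big),
$$
which again has the required form.

The last layer uses $23$ neurons and the identity
$$
z=\phi(h)-1-\sum_{k=1}^{11}\big[\phi(2(h-k)-\tfrac12)-\phi(2(h-k)-\tfrac32)\big].
$$
Thus $Y$ equals $z$ plus $23$ independent signs. Consequently $|J|\le1/8$ and $\mathbb E[XY]=\Pr(|X+\epsilon^0|<1)/8$. The stated moments are all bounded. ∎

## B Signal propagation in the rectifier construction

Throughout, $C$ denotes an absolute constant and $C_\eta$ a constant depending only on $\eta$. Both may change between occurrences.

We use a parameter $t\ge C\sqrt{\ln L}$, with $C$ sufficiently large, to be fixed in Section B.5. Let $m=2^n$ be the least power of two with $m\ge\max(\sqrt L,t)$, and put
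$$
a=16t,\qquad H=12m+130t\le142m,\qquad\delta=e^{-t^2}.
$$

### B.1 Registers

A *register* is a quantity $v=c_0+\sum_jc_j\phi(\ell_j)$ with $\sum_j|c_j|\le3$, where each $\ell_j$ is affine in the noisy values of the previous layer. We realise it with its own neurons $x_j=\phi(\sigma\sqrt{15|c_j|}\,\ell_j)$. The next layer can then read
$$
\tilde v=c_0+\sum_j\frac{\operatorname{sign}(c_j)}{\sigma}\sqrt{\frac{|c_j|}{15}}\,(x_j+\epsilon_j)=v+z.
$$
Here $z$ is centred Gaussian with variance at most $1/5$, and different registers have independent noises. We call $\max_j\phi(\ell_j)$ the *amplitude* of the register. Its neurons satisfy
$$
\sum_jx_j^2\le45\sigma^2(\text{amplitude})^2.\tag{11}
$$

The function $\operatorname{clip}_a$ from Section A.5 is a register. We copy registers named $w$ using $\phi(\tilde w)-\phi(-\tilde w)$, and those named $y$ using $\phi(\tilde y+H)-\phi(-\tilde y-H)-H$. The second form has small amplitude near $y=-H$.

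### B.2 The drift

Let $\lambda$ be the odd, continuous, piecewise linear function whose slope on $[0,\infty)$ is

- $1/(4m^2)$ while $0\le\lambda\le1/m$;
- $4^j/(4m^2)$ while $2^j/m\le\lambda\le2^{j+1}/m$, for $0\le j<n$;
- $1/4$ once $\lambda\ge1$.

The bounded pieces have lengths $4m$ and $4m/2^j$, so $\lambda(12m-8)=1$. Put $\bar\lambda=\operatorname{clip}_1(\lambda)$ and $U(u)=\int_0^u\bar\lambda$. Then $U$ is even, convex and non-negative, and
$$
4\lambda'\le\bar\lambda^2+m^{-2},\qquad U(m)=\tfrac18,\qquad U(H)\le10+8n+130t.\tag{12}
$$
The first inequality holds for both one-sided slopes.

Define
$$
f(u)=\operatorname{clip}_H(u+\lambda(u)).
$$
Since $\lambda(H-26t)=26t+3$, we have $f(u)=\pm H$ whenever $\pm u\ge H-26t$. The slope of $f$ lies in $[0,5/4]$ and has total variation at most $3$. Hence $f(u)=-H+\sum_jc_j\phi(u-k_j)$ is a register with at most $2n+4$ neurons and all knots $k_j\ge-H+26t$. At a knot, $f'$ denotes the larger one-sided slope.

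**Lemma 6.** *Let $u_{k+1}=f(u_k)+Z_{k+1}$, where $u_1$ is fixed and the $Z_k$ are independent centred Gaussians of variance at most one. Put $\Pi_k=\prod_{i=1}^kf'(u_i)^2$. For $1\le k\le L$,*
$$
\mathbb E[\Pi_k;\,|u_{k+1}|\le m]\le3,\qquad\mathbb E\,\Pi_k\le4e^{U(H)}.
$$

*Proof.* If $f'(u)\ne0$, then $f(u)=u+\lambda(u)$ and $f'(u)\le e^{\lambda'(u)}$. Convexity gives $U(u+\lambda+Z)\ge U(u)+\bar\lambda(\lambda+Z)$. Using $\bar\lambda\lambda\ge\bar\lambda^2$ and (12),
$$
f'(u)^2\,\mathbb Ee^{-U(f(u)+Z)}\le\exp\big(2\lambda'-\bar\lambda\lambda+\bar\lambda^2/2-U(u)\big)\le e^{1/(2m^2)}e^{-U(u)}.
$$
The final bound is trivial when $f'(u)=0$. Iterating gives
$$
\mathbb E[\Pi_ke^{-U(u_{k+1})}]\le e^{L/(2m^2)}\le2\qquad(0\le k\le L),
$$
where $\Pi_0=1$. The first claim follows from $U(m)=1/8$. The second follows from $\Pi_k\le\frac{25}{16}\Pi_{k-1}\mathbf 1\{|u_k|\le H\}$. ∎

### B.3 The latch

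The latch has a state $(y,w)\in[-H,H]\times[-a,a]$. One *round* consists of four layers, with $r$ acting as a gate and $e$ as the alarm:
$$
\begin{array}{llll}
1. & y_1=\tilde y, & w_1=\tilde w, & r=\phi(\tilde y-H+21t);\\[2pt]
2. & y_2=\tilde y_1, & w_+=\phi(\tilde w_1-\tilde r), & w_-=\phi(-\tilde w_1-\tilde r);\\[2pt]
3. & y_3=\tilde y_2, & w_3=\tilde w_+-\tilde w_-, & e=\phi\big(\tfrac{3H}{t}(10t-\tilde w_+-\tilde w_-)\big);\\[2pt]
4. & y'=f(\tilde y_3+\tilde e), & w'=\operatorname{clip}_a(16\tilde w_3). &
\end{array}
$$
The new state is $(y',w')$. The argument of $f$ is $u=y+e+Z$. Here $Z$ is the sum of the noises on $y,y_1,y_2,y_3,e$, so it has variance at most one.

The *readout* consists of two layers:
$$
\begin{array}{ll}
1. & w_1=\tilde w,\qquad r=\phi(2a(\tilde y+m)/m)-\phi(2a\tilde y/m);\\[2pt]
2. & v=\phi(\tilde w_1-\tilde r)-\phi(-\tilde w_1-\tilde r).
\end{array}
$$
Its output is $B=\tilde v/a$.

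A *block* is a round or the readout. Its noises are those of the registers it reads, including $v$ for the readout. There are at most eleven, and different blocks use different noises. Let $\zeta$ be their largest absolute value. The block is *good* if $\zeta\le t$, and *bad* otherwise. A block is bad with probability at most $22e^{-5t^2/2}\le\delta$.

For fixed noise all maps are continuous and piecewise linear, so one-sided directional derivatives exist and obey the chain rule. Write $\partial$ for such a derivative, carried along with the state. We call the state

- *top* if $y=H$ and $\partial y=0$;
- *latched* if $|w|=a$ and $\partial w=0$.

**Lemma 7.** *In a good block the following hold.*

*(i) A round sends every state to a top or latched state.*

*(ii) From a top state, the result of the block has derivative zero.*

*(iii) From a latched state, a round either produces a top state or is ordinary, meaning that $e=\partial e=0$, $y'=f(y+Z)$, $w'=w$ and $\partial w'=0$.*

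*(iv) From a latched state, the readout satisfies $|\partial B|\le(4/m)\,\mathbf 1\{|\tilde y|\le m\}\,|\partial y|$.*

*Proof.* (i) Since $\tilde r\ge-t$, we have $\min(w_+,w_-)\le t$. Therefore
$$
|\tilde w_3|\ge|w_+-w_-|-3t\ge\tilde w_++\tilde w_--7t.
$$
If $\tilde w_++\tilde w_-\ge9t$, then $|16\tilde w_3|>a$ and the new state is latched. Otherwise $e\ge3H$, so $u\ge2H-5t>H$ and the new state is top.

(ii) We have $|\tilde w_1|\le18t$. In a round $\tilde r\ge19t$, and in the readout $\tilde r\ge31t$. In either case both neurons $\phi(\pm\tilde w_1-\tilde r)$ are strictly off. They are the only route from $w$ to the result, and $\partial y=0$.

(iii) If $\tilde y\ge H-21t$, then $u\ge H-25t$ and the new state is top. Otherwise $r$ is locally zero, so $\partial w_\pm=0$. One of $w_\pm$ is then at least $13t$ and the other is zero. It follows that $\tilde w_++\tilde w_-\ge11t$, so $e$ is locally zero. Also $\tilde w_3$ has the sign of $w$ and magnitude at least $10t$, so $w'=w$.

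(iv) We have $\partial w_1=0$, so $|\partial v|\le2|\partial r|$. Moreover $|\partial r|\le(2a/m)\mathbf 1\{|\tilde y|\le m\}|\partial y|$. ∎

Call $(-H,\pm a)$ the *rest states*. The argument for (iii) shows that a good round fixes each rest state, because there $r=e=0$ and $u\le-H+5t$. We will use three further bounds, read directly from the formulas.

- **(R1)** From a rest state, all amplitudes in a good block are at most $Ct$. In particular, all neurons of $f$ are off.
- **(R2)** From any state and for any noise, all amplitudes in a block are at most $Cm(1+\zeta)$.
- **(R3)** The readout always satisfies $|B|\le1+4\zeta/a$. A good readout from $(-H,\pm a)$ satisfies $|B\mp1|\le4\zeta/a$.

### B.4 Gradients through the latch

**Lemma 8.** *Start from $(-H,w)$ with any $w\in[-a,a]$. Apply $N$ rounds, where $1\le N<L$, followed by the readout. The right derivative of $B$ with respect to $w$ satisfies*
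$$
\mathbb E(\partial B)^2\le C/t^2.
$$

*Proof.* For every value of the noise, each block is $\Lambda$-Lipschitz in its incoming state, with $\Lambda=Cm$. The same holds for the argument $u$ of $f$.

*Runs of good blocks.* Consider $k\ge2$ consecutive blocks, starting from any state with derivative vector $\xi$. Let $u_1$ be the argument of $f$ in the first of them. Define the chain of Lemma 6 from $u_1$, using the variables $Z$ of the later rounds. For the readout, take $Z$ to be the noise on $y$. These variables are independent of the first block.

Suppose all $k$ blocks are good and the final derivative is non-zero. A zero derivative remains zero, so by Lemma 7(ii) no state entering blocks $2,\dots,k$ is top. By (i) they are all latched, and by (iii) the intermediate rounds are ordinary. The state entering the last block therefore satisfies
$$
y=f(u_{k-1}),\qquad\partial w=0,\qquad(\partial y)^2\le\Pi_{k-1}(\partial u_1)^2.\tag{13}
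$$
Since $|\partial u_1|\le\Lambda|\xi|$, Lemma 6 gives
$$
\mathbb E\big[|\text{final derivative}|^2;\ \text{all $k$ blocks good}\big]\le\Gamma|\xi|^2,\qquad\Gamma=4\Lambda^4e^{U(H)}.\tag{14}
$$
This also holds for $k=1$.

*No bad blocks.* For the whole latch, $|\partial u_1|\le6H/t$. Combining (13), Lemma 7(iv) and the first bound of Lemma 6,
$$
\mathbb E[(\partial B)^2;\ \text{all blocks good}]\le\frac{16}{m^2}\Big(\frac{6H}{t}\Big)^2\cdot3\le\frac C{t^2}.
$$

*Some bad blocks.* Fix the positions of $j\ge1$ bad blocks. They leave at most $j+1$ runs of good blocks. Condition successively on the past. Each run contributes a factor at most $\Gamma$ by (14), and each bad block a factor at most $\Lambda^2\delta$. There are at most $L^j$ choices of positions, so the total contribution is at most
$$
\Gamma\sum_{j\ge1}(L\Gamma\Lambda^2\delta)^j.
$$
By (12) and $m\le2(\sqrt L+t)$, we have $L\Gamma^2\Lambda^2\le(Lt)^Ce^{Ct}$. Since $\delta=e^{-t^2}$, the sum is at most $t^{-2}$ once $t\ge C\sqrt{\ln L}$ with $C$ large enough. ∎

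Increasing that constant if necessary, we also assume
$$
m^2L\sqrt\delta\le1.\tag{15}
$$

### B.5 Proof of Theorem 4

We process the $d$ coordinates in separate, identical subnetworks. Fix a coordinate $i$, and let
$$
S=(X_i+\epsilon^0_i)/\sqrt{1+\sigma^2}\sim\mathcal N(0,1).
$$
We choose $\Delta\in(0,1]$ and integers $M\ge1$ and $T\ge0$ below, and write $\alpha=2^{-T}$.

**The network.** For each $|j|\le M$, let $I_j=[(j-\frac12)\Delta,(j+\frac12)\Delta]$. The first layer computes
$$
w_j^0=\operatorname{clip}_a\big(2a(S-j\Delta)/\Delta\big).
$$
The next $T$ layers sharpen this transition by $w_j^{k+1}=\operatorname{clip}_a(2\tilde w_j^k)$. A latch with $N$ rounds then starts from $(-H,w_j^T)$ and returns $B_j$. The output is
$$
Y_i=\frac1{\sqrt{1+\sigma^2}}\,\frac\Delta2\sum_{|j|\le M}B_j.
$$
There are $3+T+4N$ hidden layers. Each has $O(Mn)$ neurons per coordinate.

**The transition windows.** Fix the noise in the sharpening layers. Then $w_j^T$ is a non-decreasing function of $S$ with values in $[-a,a]$, constant on each side of $I_j$. Its slope is either $0$ or $2a/(\alpha\Delta)$. The set $E_j\subset I_j$ where the slope is non-zero therefore has length at most $\alpha\Delta$. If $\varphi$ is the standard Gaussian density, then
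$$
\sum_j\Pr(S\in E_j)\le\alpha\sum_j\Delta\sup_{I_j}\varphi\le\alpha\Big(1+\frac{2\Delta}{\sqrt{2\pi}}\Big)\le2\alpha.\tag{16}
$$

Call branch $j$ *clean* if its sharpening noises are at most $t$ in absolute value and all its blocks are good. This fails with probability at most $L\delta$. On a clean branch, sharpening fixes $\pm a$. Thus, outside a null set, the latch starts at rest unless $S\in E_j$. If $S\notin I_j$, it starts at the rest state $(-H,w_j^0)$.

**The loss.** We have $\frac\Delta2\sum_jw_j^0/a=\operatorname{clip}_{(M+1/2)\Delta}(S)$. Let $\zeta_j$ be the largest absolute noise in the readout of branch $j$. By (R3),
$$
|B_j-w_j^0/a|\le2\cdot\mathbf 1\{S\in I_j\text{ or branch $j$ is not clean}\}+4\zeta_j/a.
$$
The intervals $I_j$ have disjoint interiors. Minkowski's inequality and (15) give
$$
\Big\|\frac\Delta2\sum_jB_j-S\Big\|_{L^2}\le\big\|S-\operatorname{clip}_{(M+1/2)\Delta}(S)\big\|_{L^2}+\Delta+\frac{CM\Delta}{t}.
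$$
Choose $\Delta$ small, then $M$ large, both depending only on $\eta$. Then take $t=C_\eta\sqrt{\ln L}$ large enough that the right side is at most $\sqrt\eta$.

The residual $X_i-S/\sqrt{1+\sigma^2}$ is centred, is independent of $S$ and the hidden-layer noise, and has variance $\sigma^2/(1+\sigma^2)$. The loss bound follows. Since $n\le C_\eta\ln L$, so does the width bound.

**The activations.** In the first layer and the sharpening layers, every mean square amplitude is at most $C_\eta t^2$.

Now consider a block of branch $j$. Its incoming state fails to be at rest with probability at most $\Pr(S\in E_j)+L\delta$, and that state is independent of the block's noise. Also $\mathbb E(1+\zeta)^2\le C$ and $\mathbb E[(1+\zeta)^2;\zeta>t]\le C\sqrt\delta$. By (R1) and (R2), every mean square amplitude in the block is at most
$$
Ct^2+Cm^2\big(\Pr(S\in E_j)+L\sqrt\delta\big).
$$
Each branch has at most three registers per layer. Using (11), (15), (16) and $m^2\le4(L+t^2)$, we obtain
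$$
\mathbb E|x^l|^2\le\sigma^2d\,(C_\eta\ln L+C_0\alpha L)\qquad(1\le l\le L),\tag{17}
$$
where $C_0$ is absolute.

Take the constant in the hypothesis on $P$ large enough that the first term in (17) is at most $P/2$ and $P\ge2C_0\sigma^2d$. Let $T_0$ be the least non-negative integer with
$$
2^{-T_0}\le\frac{P}{2C_0\sigma^2dL}.
$$
Then $T_0\le\lceil\log_2L\rceil$. Choose $T\in\{T_0,\dots,T_0+3\}$ so that $N=(L-3-T)/4$ is an integer. Since $L\ge16$, we have $N\ge1$. The network now has exactly $L$ hidden layers, (17) is at most $P$, and
$$
\frac1\alpha\le C\Big(1+\frac{\sigma^2dL}{P}\Big).\tag{18}
$$

**The gradient.** The matrix $J$ is diagonal, and almost surely
$$
J_{ii}=\frac1{1+\sigma^2}\,\frac\Delta2\sum_j\frac{2a}{\alpha\Delta}\,\mathbf 1\{S\in E_j\}\,\partial B_j.
$$
At most one term is non-zero. The latch noise is independent of $S$ and of the sharpening noise. Lemma 8 and (16) therefore give
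$$
\mathbb EJ_{ii}^2\le\frac{a^2}{\alpha^2}\cdot\frac C{t^2}\cdot2\alpha\le\frac C\alpha.
$$
Summing over $i$ and applying (18) completes the proof. ∎
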